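# The smoothness needed for root-$n$ estimation of a shift when the distribution of the observation times is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y=f(X-\theta)+\varepsilon$ with noise of bounded variance. The shape $f$ is unknown, even, periodic and $s$-Hölder, with first Fourier coefficient bounded below. The density of $X$ is unknown, bounded below and $t$-Hölder. For $0\le s,t\le1$, we prove that the minimax error for $\theta$ is $n^{-1/2+o(1)}$ if and only if $s+t\ge1/2$ or $s+3t\ge1$. It has the exact order $n^{-1/2}$ when either inequality is strict. When both fail, we give a polynomially slower lower bound, whose exponent is attained on an explicit region of the parameters $(s,t)$. In particular, the shift can be root-$n$ estimable when the Fourier coefficient normally used to find it is not.

## 1. INTRODUCTION

We observe
$$Y_i=f(X_i-\theta)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
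where $f$ is an unknown even function of period 1 and the times $X_i$ are independent with density $g$. When $g$ is known, Bercu and Fraysse [1] estimate $\theta$ at rate $n^{-1/2}$ for bounded $f$. Their Robbins–Monro algorithm rests on the identity
$$\int_{-1/2}^{1/2}f(x-\theta)e^{2\pi\mathrm ix}dx=f_1e^{2\pi\mathrm i\theta},\qquad f_1=\int_{-1/2}^{1/2}f(x)\cos(2\pi x)\,dx.\tag{1.2}$$
Fraysse [6] inserts a kernel estimator of $g$ into this algorithm and states the same limit law when $f$ and $g$ are twice differentiable. We determine how far these two smoothness assumptions can be lowered, for any estimator, if the rate is to hold uniformly over Hölder balls.

Write $s$ and $t$ for the Hölder exponents of $f$ and $g$. Integrals such as (1.2) under an unknown design are studied by Lewbel and Schennach [8], Delyon and Portier [5], and Holzmann and Meister [7]. The last paper shows that the parametric rate fails without any smoothness, a phenomenon that goes back to Ritov and Bickel [10]. For closely related functionals of two nuisance functions, Robins *et al.* [11, 12] find the threshold $s+t=1/2$. This suggests the same threshold for $\theta$. We prove that the right condition is instead
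$$s+t\ge\tfrac12\qquad\text{or}\qquad s+3t\ge1.\tag{1.3}$$

The second condition comes from symmetry. A rough component of $f$ can bias (1.2) by correlating with $g$. But this component is itself symmetric about $\theta$, so it helps to reject a false centre $\theta'$, unless it is nearly symmetric about $\theta'$ too. In that case it nearly has period $2(\theta'-\theta)$. It then occupies few frequencies, and the bias it causes is easier to estimate. Our lower bound uses the least favourable degree of approximate periodicity. Our estimator finds, for each possible gap between two centres, either a valid bias correction or a test function that separates them.

Several ingredients are borrowed. Correlated perturbations of two nuisance functions and second-order bias corrections come from [11, 12]. Quadratic statistics are used to locate a centre of symmetry in white noise in [4], and for rough signals in [3]. Gaussian interpolation goes back to Price [9], and estimation by pairwise tests to Le Cam and Birgé [2]. Our contributions are the nearly periodic prior and the recursive construction of test functions, which meet on the line $s+3t=1$.

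Section 2 describes the estimator and states the results. Section 3 contains the proofs.

## 2. ESTIMATION PROCEDURE AND MAIN RESULTS

Fix $B\ge8$ and $s,t\in[0,1]$. We work under three hypotheses.

$(\mathcal H_1)$ The $X_i$ are i.i.d. with density $g\ge1/B$ on $[-1/2,1/2]$, and $|g(x)-g(y)|\le B|x-y|^t$.

$(\mathcal H_2)$ The function $f$ is measurable, even and 1-periodic, with $|f|\le B$ and $|f(x)-f(y)|\le B|x-y|^s$. Moreover, $f_1\ge1/B$ and $|\theta|\le1/4$.

$(\mathcal H_3)$ The $\varepsilon_i$ are i.i.d., independent of $(X_i)$, centred, and of variance at most $B^2$.

The exponent 0 imposes only boundedness. Let
$$R_n=\inf_{\widehat\theta}\ \sup\ \big(\mathbb E(\widehat\theta-\theta)^2\big)^{1/2},\qquad \kappa=\frac{2(s+t)}{1+2s+t+\min(s,t)},$$
where the supremum is over all models satisfying these hypotheses. By Jensen's inequality, allowing randomized estimators does not change $R_n$. Note that $\kappa<1/2$ exactly when (1.3) fails.

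Throughout, $n$ is large, and the positive constants $c,C$ and all remainder terms are uniform over the model.

**Theorem 2.1.** *We always have $R_n\ge cn^{-1/2}$. If $s+t<1/2$ and $s+3t<1$, then*
$$R_n\ge c\,n^{-\kappa}/\log n.$$
*Both bounds hold even if the noise is known to be $\mathcal N(0,1)$.*

*Proof.* See Section 3.1.

We now describe the estimator. Functions are viewed on $\mathbb T=\mathbb R/\mathbb Z$, and $c_\ell(w)$ is the $\ell$-th Fourier coefficient of $w$. For real $z$, $\|z\|$ is the distance to the nearest integer. An event is *overwhelming* if its probability is at least $1-Ce^{-c\log^2n}$. For complex $z$, let $\vartheta(z)$ maximize $x\mapsto\mathrm{Re}(ze^{-2\pi\mathrm ix})$ on $[-1/4,1/4]$.

We first flatten the design. Clip the responses to $[-4B^3,4B^3]$, and divide $[-1/2,1/2]$ into $K=\lfloor n/\log^2n\rfloor$ equal cells. Then repeat the following $\lfloor n/(4B)\rfloor$ times: draw a cell uniformly and take its first unused observation. If a cell runs out, the estimate of $\theta$ is 0.

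**Lemma 2.1.** *On an overwhelming event, the resulting sample coincides with an i.i.d. sample that has bounded responses, regression function $m$ and design density $1+h$, with the following properties.*

*The function $m$ is $s$-Hölder, $m(2\theta-x)=m(x)$, and for every complex $z$,*
$$|\vartheta(z)-\theta|\le C\Big|z-\int m(x)e^{2\pi\mathrm ix}dx\Big|.\tag{2.1}$$
*The function $h$ has mean zero on each cell, and $\|h\|_\infty\le CK^{-t}$. If $0<t'<t\le1/2$, then*
$$\|h(\cdot+z)-h\|_2\le C|z|^t,\qquad\sum_\ell|\ell|^{2t'}|c_\ell(h)|^2\le C(t').\tag{2.2}$$

*Proof.* See Section 3.2.

From now on the procedure uses this i.i.d. sample. To a subsample of size $N$ we attach the measures $\lambda=N^{-1}\sum\delta_{X_i}$ and $\mu=N^{-1}\sum Y_i\delta_{X_i}$. Their means have densities $1+h$ and
$$u=m(1+h).$$
If $s+t>1/2$, the estimator $\vartheta(\mu(e^{2\pi\mathrm i\cdot}))$ will be enough.

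For the other cases, suppose that $0<t\le1/2$. Fix a target exponent $0<\gamma\le1/2$ with $\gamma<2t$, satisfying one of the conditions

**(i)** $\gamma(1+s-t)<s+t$;

**(ii)** $\gamma(1+3s+t)<2(s+t)$ and $\gamma(t-s)<t(s+t)$.

The inequalities involving $t$ are strict. We may therefore decrease $t$ slightly, so that $t<1/2$ and (2.2) holds with $t'=t$. For a small fixed $\nu>0$, put
$$\tau=n^{-\gamma},\qquad\rho=n^\nu,\qquad A=\rho^3/\tau,\qquad\mathbb G=n^{-4}\mathbb Z.$$
A *gap* is a number $\Delta\in\mathbb G\cap[\tau,1/2]$. For each gap, define
$$k=(\rho/\Delta)^{1/(s+t)},\qquad\eta_j=Ak^{-2t}\rho^j,\qquad L_j=(A/\eta_j)^{1/(2t)}.$$
Thus $L_0=k$. Let $J\ge0$ be the least integer with $\eta_{J+1}\ge1/2$, and let $\Pi$ be the Fourier projection onto
$$\Lambda=\bigcup_{j=0}^J\{\ell\in\mathbb Z:\ |\ell|\le L_j,\ \|\ell\Delta\|\le\eta_{j+2}\}.$$
With $\mu$ and $\lambda$ taken from two independent subsamples, we estimate $\int\psi m$ by
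$$\widehat I_\Delta(\psi)=\mu\big(\psi\,(2-\Pi\lambda)\big),\qquad\text{whose mean is}\qquad I_\Delta(\psi)=\int\psi u(1-\Pi h).$$
The main step is the following alternative. Let $y^*$ be a point of $\mathbb G$ nearest to $2\theta$.

**Lemma 2.2.** *Assume (i) or (ii), and let $\nu$ be small enough. From half of the sample, one can declare each gap active or inactive, and name a winner in each pair $\{y-\Delta,y\}\subset\mathbb G$ with $\Delta$ active. All gaps $\Delta\ge1/4$ are inactive, and on an overwhelming event:*

*(a) $y^*$ wins every such pair to which it belongs;*

*(b) for every inactive $\Delta$ and $\psi\in\{\cos(2\pi\cdot),\sin(2\pi\cdot)\}$, we have $|I_\Delta(\psi)-\int\psi m|\le C(\tau+\Delta/\rho)$.*

*Proof.* See Section 3.3.

Let $\Delta^*$ be the smallest inactive gap. From the other half of the sample, compute
$$\widetilde\theta=\vartheta\big(\widehat I_{\Delta^*}(e^{2\pi\mathrm i\cdot})\big).$$
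The *candidates* are the points $y\in\mathbb G$ with $|y-2\widetilde\theta|<\Delta^*/2$. Two candidates at distance at least $\tau$ differ by an active gap, so one of them beats the other. We set $\widehat\theta_n=y/2$ for the smallest unbeaten candidate $y$, and $\widehat\theta_n=\widetilde\theta$ if there is none.

**Theorem 2.2.** *If $s+t>1/2$ or $s+3t>1$, then $R_n\le Cn^{-1/2}$. Moreover, $R_n=n^{-1/2+o(1)}$ if and only if (1.3) holds.*

**Theorem 2.3.** *If $s<t$, $s+3t<1$ and $\max(s+t,\,2t-2s)\le t(1+3s+t)$, then*
$$R_n=n^{-\frac{2(s+t)}{1+3s+t}+o(1)}.$$

*Proof.* Both theorems are proved in Section 3.4.

For example, the minimax exponent at $(s,t)=(1/8,1/4)$ is $6/13$.

**Remark 2.1.** If $s+t<1/2$, the minimax error for $f_1$ is at least $cn^{-2(s+t)/(1+2s+2t)}/\log n$, even when $\theta$ is known. This is proved at the end of Section 3.1. Hence, in the triangle where $s+t<1/2$ and $s+3t>1$, the argument of the complex number (1.2) is root-$n$ estimable but its modulus is not.

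**Remark 2.2.** Our estimator uses $s,t,B$ and is not recursive, and we give no limit law for it. We do not determine the subpolynomial factors on the boundary of (1.3). Below that boundary, we claim that $\kappa$ is exact only in the region of Theorem 2.3.

## 3. PROOFS

### 3.1. Proof of Theorem 2.1

The noise is standard Gaussian. For $f=\cos(2\pi\cdot)$ and $g=1$, the sample laws under $\theta=0$ and $\theta=n^{-1/2}$ have Kullback divergence at most $\pi^2$. This gives the first bound.

**The priors.** Suppose that $\kappa<1/2$, so that $t<1/3$. In this subsection only, put
$$k=\big\lceil n^{2/(1+2s+t+\min(s,t))}\big\rceil,\quad a=\frac{c_0k^{-t}}{\sqrt{\log n}},\quad b=\frac{c_0k^{-s}}{\sqrt{\log n}},\quad\eta=\min(1,a/b),$$
with $c_0$ small, and let $\theta_1=\arctan(ab)/(2\pi)$. Define
$$\mathcal S=\{2\le\ell\le k:\ \|2\ell\theta_1\|\le\eta\},\qquad d=|\mathcal S|.$$
Some arc of length $\eta$ contains at least $k\eta$ of the points $2\ell\theta_1$, $1\le\ell\le k$. Subtracting the smallest of their indices gives $d\ge k\eta-2\ge k\eta/2$. By the choice of $k$,
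$$nab/\sqrt d\le C/\log n.\tag{3.1}$$

The vector $\mathbf e(x)=\sqrt{2/d}\,(\cos2\pi\ell x)_{\ell\in\mathcal S}$ satisfies
$$|\mathbf e|^2\le2,\qquad\int\mathbf e\mathbf e^{\top}=\mathrm{Id}/d,\qquad\int(|\mathbf e|^2-1)^2=1/(2d).\tag{3.2}$$
Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^d$. Write $\xi(x)=\langle\xi,\mathbf e(x)\rangle$, and define $\zeta(x)$ likewise. Fix a smooth function $\chi$, constant outside a compact set, with $|\chi|\le1/4$, $|\chi'|\le1$ and $\chi(z)=z$ for $|z|\le1/8$. Let $g_\xi$ be the density proportional to
$$\exp\chi\big(a\sin(2\pi x)\xi(x)\big).$$
It lies between $1/2$ and $2$. Finally, put
$$m_1(x)=\cos2\pi x+ab\sin2\pi x=\sqrt{1+a^2b^2}\,\cos2\pi(x-\theta_1).$$
Let $P_0,P_*,P_1$ be the sample laws, averaged over $(\xi,\zeta)$, with design $g_\xi$ and respective regression functions
$$\cos2\pi x+b\xi(x),\qquad m_1(x)+b\zeta(x),\qquad m_1(x)+b\zeta(x-\theta_1).$$

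Bernstein's inequality for trigonometric polynomials gives $\|\xi'\|_\infty\le2\pi k\|\xi\|_\infty$. A Gaussian tail bound on a grid of $Ck$ points then shows that $\|\xi\|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/k$. On that event,
$$|\xi(x)-\xi(y)|\le C\sqrt{\log n}\,\min(1,k|x-y|).$$
The same holds for $\zeta$. For small $c_0$, the priors defining $P_0$ and $P_1$ therefore satisfy our hypotheses with probability $1-o(1)$, with shifts $0$ and $\theta_1$.

We compare the three laws by Gaussian interpolation [9]. If $G_\omega\sim\mathcal N(0,\Sigma_\omega)$ with $\Sigma_\omega$ affine in $\omega$, and $F$ is smooth with bounded derivatives, then
$$\frac{d}{d\omega}\mathbb EF(G_\omega)=\tfrac12\,\mathbb E\,\mathrm{tr}\big(\dot\Sigma_\omega\nabla^2F(G_\omega)\big).$$
We apply this to the expectation, given the parameters, of an arbitrary test $\Phi\in[0,1]$.

**From $P_*$ to $P_0$.** For $\omega\in[0,1]$, give $\xi$ and $\zeta$ the cross-covariance $\omega\,\mathrm{Id}$, and take the regression function $\cos2\pi x+(1-\omega)ab\sin2\pi x+b\zeta(x)$. The design score is
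$$v=\nabla_\xi\log g_\xi=v_0-\int v_0g_\xi,\qquad v_0(x)=a\,\chi'\big(a\sin(2\pi x)\xi(x)\big)\sin(2\pi x)\,\mathbf e(x).$$
The mixed derivative of the likelihood in $(\xi,\zeta)$ is the likelihood times the product of the two scores. Hence
$$\frac d{d\omega}\mathbb E\Phi=b\,\mathbb E\Big[\Phi\sum_i\varepsilon_i\Big(r(X_i)+\sum_{j\ne i}\langle\mathbf e(X_i),v(X_j)\rangle\Big)\Big],$$
where $r(x)=\langle\mathbf e(x),v(x)\rangle-a\sin2\pi x$. The factor $\chi'$ is identically 1 outside an event of probability at most $1/k\le1/d$. So (3.2) gives
$$\mathbb E\,r(X_1)^2+\mathbb E\langle\mathbf e(X_1),v(X_2)\rangle^2\le Ca^2/d.$$
Given the parameters, the $\varepsilon_i$ and the $v(X_j)$ are independent and centred. All terms of the sum are thus orthogonal, and the derivative is at most $Cnab/\sqrt d$ in absolute value.

**From $P_*$ to $P_1$.** Now take the regression function $m_1(x)+b\sqrt{1-\omega}\,\zeta(x)+b\sqrt\omega\,\widetilde\zeta(x-\theta_1)$, where $\xi,\zeta,\widetilde\zeta$ are independent standard Gaussian vectors. We obtain
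$$\frac d{d\omega}\mathbb E\Phi=\frac{b^2}2\,\mathbb E\Big[\Phi\sum_{i,j}(\varepsilon_i\varepsilon_j-\mathbf 1_{i=j})H(X_i+X_j)\Big],$$
where
$$H(z)=\frac1d\sum_{\ell\in\mathcal S}\big(\cos2\pi\ell(z-2\theta_1)-\cos2\pi\ell z\big).$$
The definition of $\mathcal S$ gives $\int H^2\le2\pi^2\eta^2/d$. Each $X_i+X_j$, including $2X_i$, has density at most 2 on $\mathbb T$. The derivative is therefore at most $Cnb^2\eta/\sqrt d\le Cnab/\sqrt d$ in absolute value.

By (3.1), the total variation distance between $P_0$ and $P_1$ tends to zero. Every estimator thus errs by at least $\theta_1/2$, with probability at least $1/2-o(1)$, under some admissible model. Since $\theta_1\ge cn^{-\kappa}/\log n$, the theorem follows.

For Remark 2.1, replace $\sin2\pi x$ by $\cos2\pi x$ in the comparison of $P_*$ with $P_0$, and take $\eta=1$ and $k=\lceil n^{2/(1+2s+2t)}\rceil$. Then (3.1) still holds, both priors have shift 0, and their values of $f_1$ differ by $ab/2$. ∎

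### 3.2. Proof of Lemma 2.1

After clipping, $m=F\circ f(\cdot-\theta)$, where $F(z)$ is the mean of the clipped variable $z+\varepsilon_1$. The function $F$ is 1-Lipschitz, and for $|z|\le B$,
$$|F(z)-z|\le\mathbb E(z+\varepsilon_1)^2/(4B^3)\le1/(2B).$$
So $m$ is symmetric and Hölder, and $\int me^{2\pi\mathrm i\cdot}=f_1^*e^{2\pi\mathrm i\theta}$ with $f_1^*\ge1/(2B)$. The point $f_1^*e^{2\pi\mathrm i\vartheta(z)}$ is at least as close to $z$ as $f_1^*e^{2\pi\mathrm i\theta}$ is. The triangle inequality gives (2.1).

With an infinite supply of observations, the selection would produce an i.i.d. sample with the same regression function and with density $1+h=g/\bar g$, where $\bar g$ is the cell average of $g$. By Chernoff's bound, on an overwhelming event every cell contains at least $n/(2BK)$ of the first $n$ observations and is drawn at most that often. The two samples then coincide.

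On each cell, $h$ has mean zero and Hölder constant at most $B^2$. Hence $\|h\|_\infty\le CK^{-t}$, which gives the first bound of (2.2) for $|z|>1/K$. For $|z|\le1/K$, the points $x$ and $x+z$ lie in different cells on a set of measure $K|z|$. As $t\le1/2$,
$$\|h(\cdot+z)-h\|_2^2\le C|z|^{2t}+CK|z|K^{-2t}\le C|z|^{2t}.$$
Finally, averaging Parseval's identity over $z\in[0,1/L]$ gives, for any $w\in L^2$,
$$\sum_{|\ell|>L}|c_\ell(w)|^2\le\sup_{|z|\le1/L}\|w(\cdot+z)-w\|_2^2.\tag{3.3}$$
Summing over dyadic $L$ completes (2.2). ∎

### 3.3. Proof of Lemma 2.2

Fix a gap $\Delta$. All bounds below are uniform in $\Delta$. Steps 1 to 4 are deterministic, and Steps 5 and 6 construct the statistics under (i) and (ii) respectively.

**Step 1. Sizes.** Put $D=\rho^2Ak^{1-2t}$. Since $\Delta\ge\tau$,
$$k\le n^{\gamma/(s+t)+O(\nu)},\qquad D\le n^{\gamma(1+s-t)/(s+t)+O(\nu)}.$$
We can therefore choose $\nu$ so small that
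$$k\le n^3,\qquad\|h\|_\infty\le\sqrt\tau/\rho,\qquad D\le n^2\tau^2,\tag{3.4}$$
and also that $D\le n/\rho$ under (i), and $k^{t-s}\|h\|_\infty\le1$ under (ii).

As $2t/(s+t)\le2$, we have $\eta_{-1}\ge\Delta^2/\tau\ge\Delta$. In particular $J\le1/\nu$. For $\eta\ge\Delta$,
$$\#\{|\ell|\le L:\ \|\ell\Delta\|\le\eta\}\le6L\eta+9/\Delta.\tag{3.5}$$
Indeed, this is trivial for $\eta>1$. Otherwise, at most $2L\Delta+3$ integers lie within $\eta$ of $[-L\Delta,L\Delta]$, and each accounts for at most $3\eta/\Delta$ values of $\ell$. Since $L_j\eta_{j+2}\le D$ and $1/\Delta\le D$, we get $|\Lambda|\le CD$.

**Step 2. Energies.** Let $Tw=w(\cdot-\Delta)$ and $0\le j\le J$. Let $\alpha_j(z)$ be the continuous function of $\|z\|$ that equals 1 on $[\eta_j,\eta_{j+1}]$, vanishes outside $[\eta_j/2,2\eta_{j+1}]$, and is linear on the two remaining intervals. Set
$$\beta_j(\ell)=(L_j+|\ell|)^{-2t}\Big(1-\frac{|\ell|}{2k}\Big)_+,\qquad\mathcal E_j(w)=A\sum_\ell\alpha_j(\ell\Delta)\beta_j(\ell)|c_\ell(w)|^2.$$
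Let $Q_j$ be the real convolution operator with multiplier
$$q_j(\ell)=\frac{A\,\alpha_j(\ell\Delta)\beta_j(\ell)}{1-e^{2\pi\mathrm i\ell\Delta}},\qquad 0/0=0.$$
Both $Q_j$ and $\mathcal E_j$ vanish if $\eta_j\ge1$. This is always the case when $\Delta\ge1/4$, so the rules below declare such gaps inactive.

On the support of $\alpha_j$ we have $|1-e^{2\pi\mathrm iz}|\ge2\eta_j$. Hence $|q_j(\ell)|\le(1+|\ell|/L_j)^{-2t}\le1$, and Parseval's identity gives
$$\langle Q_jw,w-Tw\rangle=\mathcal E_j(w),\quad\|Q_jw\|_2^2\le\frac{\mathcal E_j(w)}{\eta_j},\quad|\langle Q_jw,\widetilde w\rangle|\le\frac{\sqrt{\mathcal E_j(w)\mathcal E_j(\widetilde w)}}{\eta_j}.\tag{3.6}$$
Applying (3.5) on the shells $2^p\le1+|\ell|/L_j<2^{p+1}$, we also get
$$\sum_\ell|q_j(\ell)|\le C(k/L_j)^{1-2t}L_j\eta_{j+1}+CD\le CD.\tag{3.7}$$

If $F$ is Lipschitz on $\mathbb T$, the multiplier $F(\ell\Delta)$ defines the operator $\sum_pc_p(F)T^{-p}$. For $0<\eta\le1$, the Cauchy–Schwarz inequality with weights $1+\eta^2p^2$ gives
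$$\sum_p|c_p(F)|\le C\eta^{-1/2}\big(\|F\|_2+\eta\|F'\|_2\big).\tag{3.8}$$
For $F(z)=\alpha_j(z)/(1-e^{2\pi\mathrm iz})$ we have $|F|\le C/\|z\|$ and $|F'|\le C/\|z\|^2$, so this sum is at most $C/\eta_j$. The sequence $\beta_j$ is even, finitely supported, and convex on the nonnegative integers. Its kernel is thus a nonnegative combination of Fejér kernels, with integral $\beta_j(0)=\eta_j/A$. It follows that
$$\|Q_jw\|_\infty\le C\|w\|_\infty.\tag{3.9}$$

**Step 3. Small energies give small bias.** Split $h-\Pi h=h_j^-+h_j^+$ according to whether $|\ell|\le L_j$ or $|\ell|>L_j$. By (2.2), $\|h_j^+\|_2\le CL_j^{-t}$.

A frequency $\ell$ of $h_j^-$ lies outside $\Lambda$. Hence $\eta_p<\|\ell\Delta\|\le\eta_{p+1}$ for some $p$ with $j+2\le p\le J$, and then $L_p<|\ell|\le k$. Consequently $\alpha_p(\ell\Delta)\beta_p(\ell)\ge|\ell|^{-2t}/4$. Moreover,
$$I_\Delta(\psi)=\int\psi m(1-h^2)+\langle\psi u,h-\Pi h\rangle.$$
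For $\|\psi\|_\infty\le C$, the Cauchy–Schwarz inequality, (2.2) and (3.4) now yield
$$\Big|I_\Delta(\psi)-\int\psi m\Big|\le C\tau+C\Big(\frac1A\sum_{p=j+2}^J\mathcal E_p(\psi u)\Big)^{1/2}+|\langle\psi,uh_j^+\rangle|.\tag{3.10}$$
The middle term is $O(\tau)$ if the energies in it are at most $2\rho\tau$.

Let $\psi$ be $\cos(2\pi\cdot)$ or $\sin(2\pi\cdot)$, and take $j=0$. By (3.3) applied to $\psi m$, the last term is at most $Ck^{-s-t}+C\|h\|_2^2\le C(\Delta/\rho+\tau)$. Thus **(b) holds whenever $\mathcal E_p(\psi u)\le2\rho\tau$ for these two functions and all $p$.**

**Step 4. A large energy gives a test.** Let $\psi$ be a real trigonometric polynomial with $\|\psi\|_\infty\le C$, whose frequencies satisfy $\|\ell\Delta\|\le4\eta_{j-1}$. Suppose that
$$E:=\mathcal E_j(\psi u)\ge\rho\tau/2,\qquad\mathcal E_j\big((T^p\psi)u\big)\le2E\quad\text{for all }p\in\mathbb Z.\tag{3.11}$$
In particular $\eta_j<1$. We claim that $\bar\varphi=\psi\,Q_j(\psi u)$ satisfies
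$$\|\bar\varphi\|_2L_j^{-t}=o(E),\qquad\langle\bar\varphi,m-Tm\rangle=E+o(E).\tag{3.12}$$
By (3.6), $\|\bar\varphi\|_2\le C\sqrt{E/\eta_j}$. The first quantity is therefore at most $C\sqrt{E/A}=o(E)$.

For the second, write
$$\langle\bar\varphi,u-Tu\rangle=E+\big\langle Q_j(\psi u),\,T\big((\psi-T^{-1}\psi)u\big)\big\rangle.$$
Apply (3.8), with $\eta=\eta_{j-1}$, to the product of $1-e^{2\pi\mathrm iz}$ and a piecewise linear cutoff equal to 1 for $\|z\|\le4\eta_{j-1}$ and to 0 for $\|z\|\ge8\eta_{j-1}$. This gives
$$\psi-T^{-1}\psi=\sum_pa_pT^p\psi,\qquad\sum_p|a_p|\le C\eta_{j-1}.$$
Since $\mathcal E_j^{1/2}$ is a translation-invariant seminorm, (3.6) and (3.11) bound the remainder by $CE\eta_{j-1}/\eta_j=CE/\rho$.

It remains to replace $u$ by $m$. The frequencies of $\bar\varphi$ satisfy $\|\ell\Delta\|\le4\eta_{j+1}$, so the cost is
$$|\langle\bar\varphi-T^{-1}\bar\varphi,mh\rangle|\le C\eta_{j+1}\sqrt{E/\eta_j}\,\|h\|_\infty\le C\sqrt{E\tau}=o(E).$$
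This proves (3.12).

Suppose now that we have a real trigonometric polynomial $\varphi$ of degree $O(n^3)$ with $\|\varphi\|_2\le C$, and statistics $\widehat E$ and $S(y)$, such that uniformly in $y\in\mathbb G$,
$$\widehat E=E+o(E),\quad\langle\varphi,m-Tm\rangle=E+o(E),\quad S(y)=\langle\varphi,m-m(y-\cdot)\rangle+o(E).\tag{3.13}$$
By symmetry, $m(y-\cdot)$ equals $m$ at $y=2\theta$ and $Tm$ at $y=2\theta+\Delta$. The last inner product is $Cn^3$-Lipschitz in $y$, and $|y^*-2\theta|\le n^{-4}$. Hence $S(y^*)=o(E)$ and $S(y^*+\Delta)=E+o(E)$.

In the pair $\{y-\Delta,y\}$, let $y$ win if $S(y)\le\widehat E/2$, and let $y-\Delta$ win otherwise. With this rule, **(a) follows from (3.13).**

**Step 5. Construction under (i).** Split the available observations into a fixed number of subsamples of size $N\asymp n$. They give independent measures $\mu_0,\dots,\mu_{\lfloor1/\nu\rfloor},\mu,\lambda$.

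A *move* of a function $\psi$ is a function $\psi(y\pm\cdot)$ with $y\in\mathbb G$. Let $\mathcal T_{-2}=\mathcal T_{-1}$ consist of the moves of $\cos(2\pi\cdot)$ and $\sin(2\pi\cdot)$. For $0\le j\le J$, define recursively
$$V_{j,\psi}=Q_j(\psi\mu_j),\qquad\mathcal T_j=\mathcal T_{j-1}\cup\{\text{moves of }\psi V_{j,\psi}:\ \psi\in\mathcal T_{j-2}\}.$$
By induction, $\mathcal T_j$ depends only on $\mu_0,\dots,\mu_j$ and is closed under moves. Its members have degree $O(n^3)$, and their frequencies satisfy $\|\ell\Delta\|\le4\eta_{j+1}$. Since $J\le1/\nu$, they are indexed by a deterministic set of polynomial size. Union bounds over all these functions and all gaps therefore preserve overwhelming events.

We first show that these functions are bounded by a constant on an overwhelming event. Condition on $\mathcal T_{j-2}$, assumed bounded. For fixed $x$, $V_{j,\psi}(x)$ is an average of $N$ independent terms. Its mean $Q_j(\psi u)(x)$ is bounded by (3.9). By (3.7), the terms and their second moments are at most $CD\le Cn/\rho$. Bernstein's concentration inequality bounds the probability of a deviation larger than 1 by $2e^{-c\rho}$. Thus $V_{j,\psi}$ is bounded on $\mathbb G$, and hence on $\mathbb T$ because its degree is $O(n^3)$. This completes the induction.

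Next, let $w$ be independent of a given subsample, with $\|w\|_2\le C$ and $\|w\|_\infty\le C\sqrt n$. The same inequality shows that, for that subsample,
$$\mu(w)\text{ and }\lambda(w)\text{ are within }\tau\log^2n\text{ of their conditional means}\tag{3.14}$$
on an overwhelming event. We draw three consequences.

First, if $\|w\|_2\le C$ and $w$ is independent of $\mu_j$, jointly with $\psi$, then $\psi Q_j^*w$ meets the conditions of (3.14), by (3.7). Hence
$$\langle V_{j,\psi},w\rangle=\langle Q_j(\psi u),w\rangle+O(\tau\log^2n).\tag{3.15}$$
We require this for $w=\psi u-T(\psi u)$, for $w=\psi(m-Tm)$, and for the products of $\psi$ with the moves of $uh_j^+$.

Second, for $\psi\in\mathcal T_{j-2}$, (3.14) and (3.15) give
$$\widehat{\mathcal E}_j(\psi):=\mu\big(\psi\,(V_{j,\psi}-T^{-1}V_{j,\psi})\big)=\mathcal E_j(\psi u)+O(\tau\log^2n).\tag{3.16}$$

Third, $\|\Pi\lambda\|_2$ has bounded expectation, and changing one observation changes it by at most $2|\Lambda|^{1/2}/N$. By the bounded differences inequality, $\|\Pi\lambda\|_2\le C$ with probability at least $1-e^{-c\rho}$. Since $|\Lambda|\le n$, we may apply (3.14) to $\mu(\psi(2-\Pi\lambda))$ and to $\lambda(\Pi(\psi u))$. We obtain
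$$\widehat I_\Delta(\psi)=I_\Delta(\psi)+O(\tau\log^2n)\qquad\text{for all }\psi\in\mathcal T_J.\tag{3.17}$$

Declare $\Delta$ active if $\widehat{\mathcal E}_j(\psi)>\rho\tau$ for some $j$ and some $\psi\in\mathcal T_{j-2}$. If $\Delta$ is inactive, (3.16) and Step 3 give (b).

If $\Delta$ is active, take the **largest** such $j$. Let $\psi$ maximize $\widehat{\mathcal E}_j$ over $\mathcal T_{j-2}$, and put
$$\widehat E=\widehat{\mathcal E}_j(\psi),\qquad\varphi=\psi V_{j,\psi},\qquad S(y)=\widehat I_\Delta(\varphi)-\widehat I_\Delta\big(\varphi(y-\cdot)\big).$$
By (3.16), condition (3.11) holds and $\widehat E=E+o(E)$. The second relation in (3.13) follows from (3.12) and (3.15).

For the third, let $\widetilde\varphi$ be any move of $\varphi$. It belongs to $\mathcal T_{p-2}$ whenever $j+2\le p\le J$. The maximality of $j$ therefore gives $\mathcal E_p(\widetilde\varphi u)\le2\rho\tau$ for these $p$. In addition, (3.15) and (3.12) give
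$$|\langle\widetilde\varphi,uh_j^+\rangle|\le C\|\bar\varphi\|_2L_j^{-t}+O(\tau\log^2n)=o(E).$$
By (3.10) and (3.17), $\widehat I_\Delta(\widetilde\varphi)=\int\widetilde\varphi m+o(E)$. This completes (3.13) and proves (a).

**Step 6. Construction under (ii).** No recursion is needed here. Multiply $\beta_j(\ell)$ by $\mathbf 1_{|\ell|>L_j}$. Steps 2 to 4 remain valid, except for (3.9), which was used only in Step 5.

For $\psi\in\mathcal T_{-2}$, $0\le j\le J$ and $y\in\mathbb G$, consider
$$\mathcal E_j(\psi u)\qquad\text{and}\qquad\langle\psi Q_j(\psi u),\,u-u(y-\cdot)\rangle.\tag{3.18}$$
Each has the form $\iint H(x,x')u(x)u(x')\,dx\,dx'$ for a known kernel $H$. This kernel has bounded operator norm, and $\iint H^2\le CD$ by (3.7).

From two independent subsamples of size $N\asymp n/\log^2n$, the unbiased estimator $\iint H\,d\mu\,d\mu'$ has variance at most
$$C(1/N+D/N^2)\le C\tau^2\log^4n.$$
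Take the median of $\lfloor\log^2n\rfloor$ independent copies. By the inequalities of Chebyshev and Hoeffding, all the quantities (3.18) are then estimated within $O(\tau\log^2n)$ on an overwhelming event.

Declare $\Delta$ active if some estimated energy exceeds $\rho\tau$. Step 3 again gives (b). If $\Delta$ is active, choose $(j,\psi)$ with the largest estimated energy $\widehat E$. Let $S(y)$ be the estimate of the second quantity in (3.18), and take $\varphi=\bar\varphi$. Then (3.11) holds. To obtain (3.13), it only remains to replace $u$ by $m$ in the second argument of that inner product.

The frequencies of $\bar\varphi$ and of its moves satisfy $|\ell|>L_j-1\ge L_j/2$. By (2.2) and (3.3), the part of $mh$ at these frequencies has norm at most
$$C\big(L_j^{-t}+L_j^{-s}\|h\|_\infty\big)\le CL_j^{-t},$$
because $1\le L_j\le k$ and $\max(1,k^{t-s})\|h\|_\infty\le1$. By (3.12), the replacement costs $o(E)$. This proves (a). ∎

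### 3.4. Proof of Theorems 2.2 and 2.3

Since $h$ has mean zero on each cell, $|\int mh\,e^{2\pi\mathrm i\cdot}|\le CK^{-s-t}$. By (2.1), the estimator $\vartheta(\mu(e^{2\pi\mathrm i\cdot}))$ gives
$$R_n\le C\big(n^{-1/2}+K^{-s-t}\big).\tag{3.19}$$

We next show that, under (i) or (ii),
$$\mathbb E(\widehat\theta_n-\theta)^2\le Cn^{-2\gamma}.\tag{3.20}$$
Condition on the first half of the sample, and suppose that the conclusions of Lemma 2.2 hold. By (3.4), the variance of $\widehat I_{\Delta^*}(e^{2\pi\mathrm i\cdot})$ is at most $C(1/n+|\Lambda|/n^2)\le C\tau^2$. Thus (b) and (2.1) give
$$|\widetilde\theta-\theta|\le C\Delta^*/\rho+Z,\qquad Z\ge0,\qquad\mathbb EZ^2\le C\tau^2.$$

If $|\widetilde\theta-\theta|\le\Delta^*/8$, then $y^*$ is a candidate. By (a), it is unbeaten and it beats every candidate at distance at least $\tau$. Hence $|\widehat\theta_n-\theta|\le\tau$.

Otherwise $Z\ge\Delta^*/16$. Since $|\widehat\theta_n-\widetilde\theta|\le\Delta^*/4$, we get $|\widehat\theta_n-\theta|\le CZ$.

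The estimator is bounded, so the exceptional events contribute $o(1/n)$. This proves (3.20).

We can now prove Theorem 2.2. If $s+t>1/2$, use (3.19). If $s+t\le1/2$ and $s+3t>1$, then $t>1/4$ and (i) holds with $\gamma=1/2$. In both cases $R_n\le Cn^{-1/2}$.

On the boundary of (1.3), either $s+t=1/2$ and (3.19) applies, or $s+3t=1$ with $t>1/4$ and (i) holds for every $\gamma<1/2$. So $R_n\le n^{-1/2+o(1)}$ there. Theorem 2.1 supplies the matching lower bound and the necessity of (1.3).

Under the assumptions of Theorem 2.3, we have
$$\kappa=\frac{2(s+t)}{1+3s+t}<\frac12,\qquad\kappa\le2t,\qquad\kappa(t-s)\le t(s+t).$$
Every $0<\gamma<\kappa$ is therefore admissible and satisfies (ii). The result follows from (3.20) and Theorem 2.1. ∎
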